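# Integration of Small Subdifferentials of Locally Lipschitz Quasiconvex Functions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We prove that two locally Lipschitz quasiconvex functions on an open convex subset of an arbitrary Banach space differ by a constant if they have the same Fréchet subdifferential. It is enough that they share one subgradient wherever the first function has any. The main tool is a mean value inequality for Fréchet subgradients of such functions in directions of increase, which needs no smoothness assumption on the space.

Keywords: quasiconvexity, Fréchet subdifferential, Q-subdifferential, mean value inequality, integration of subdifferentials

2020 Mathematics Subject Classification: Primary 26B25, 49J52, Secondary 46G05

## 1. Introduction

The early subdifferentials of quasiconvex analysis, starting with that of Greenberg and Pierskalla [8], are unbounded sets. Martínez-Legaz and Sach [10] asked for a small subdifferential whose nonemptiness forces quasiconvexity. Their Q-subdifferential lies in both the Greenberg-Pierskalla and the Fréchet subdifferentials, but it can be empty everywhere for a smooth quasiconvex function. Daniilidis, Hadjisavvas and Martínez-Legaz [5] obtained better existence results by intersecting a subdifferential of nonsmooth analysis with the normal cone to the sublevel set. That subdifferential must suit the space. Clarke's [4] always does, whereas the usual calculus of the Fréchet subdifferential is confined to Asplund spaces [7].

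The point of smallness is to retain information about the function. The benchmark is Rockafellar's theorem [14] (see also [15]): in every Banach space, proper l.s.c. convex functions with the same subdifferential differ by a constant. For Lipschitz quasiconvex functions, the Greenberg-Pierskalla, Clarke and Q-subdifferentials all fail this test (Remark 2.2). Normal cones to sublevel sets can recover at most the ordering of the values. They are the setting of the recovery of preferences [11] and of recent work on potentials for cyclically quasimonotone maps [6].

The Fréchet subdifferential passes the test in $R^n$, by Rademacher's theorem. In infinite dimensions, Lipschitz or quasiconvex functions are known to have Fréchet derivatives in Asplund spaces [9, 12], and weaker derivatives in separable spaces [13], under suitable continuity assumptions. In a general Banach space, however, a Lipschitz function may have no Fréchet subgradient at all.

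Our aim is to show that quasiconvexity removes this obstacle. **In every Banach space, a locally Lipschitz quasiconvex function on an open convex set is determined, up to a constant and among functions of the same kind, by any selection of its Fréchet subdifferential** (Theorem 4.4). The intersection of the Fréchet and Greenberg-Pierskalla subdifferentials determines it too. This intersection therefore meets both requirements of [10] and also passes Rockafellar's test.

Section 2 gives the definitions and the examples that delimit the result. Section 3 proves an existence theorem for monotone families of concave functions. Section 4 derives the mean value inequality in directions of increase, the integration theorem, and a description of the Clarke subdifferential.

## 2. Small subdifferentials: definitions and properties

Let $X$ be a real Banach space and $U\subset X$ a nonempty open convex set. Denote by $\mathcal Q(U)$ the set of locally Lipschitz functions $f:U\to R$ whose sublevel sets are convex.

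**Definition 2.1.** Let $f:U\to R$, $x\in U$ and $x^*\in X^*$. We write

- $x^*\in\partial^Ff(x)$ if $f(y)\ge f(x)+\langle x^*,y-x\rangle-o(\|y-x\|)$ as $y\to x$;
- $x^*\in\partial^{GP}f(x)$ if $\langle x^*,y-x\rangle<0$ whenever $f(y)<f(x)$;
- $x^*\in\partial^Qf(x)$ if $f(y)\ge f(x)+\varphi(\langle x^*,y-x\rangle)$ on $U$ for some non-decreasing $\varphi:R\to\bar R$ with $\varphi(0)=0$ and $\varphi'(0)=1$.

We put $\partial^Sf(x)=\partial^Ff(x)\cap\partial^{GP}f(x)$.

The following properties are elementary; for (1) and (3) compare [10].

(1) $\partial^Qf\subset\partial^Sf\subset\partial^Ff$. For convex $f$, all three equal the usual subdifferential.

(2) If $f$ is $L$-Lipschitz near $x$, the elements of $\partial^Ff(x)$ have norm at most $L$.

(3) If $f\in\mathcal Q(U)$, $x^*\in\partial^Ff(x)$ and $f(y)\le f(x)$, then $\langle x^*,y-x\rangle\le0$. Since strict sublevel sets are open, every nonzero element of $\partial^Ff(x)$ lies in $\partial^Sf(x)$.

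(4) Suppose that $f-cg$ has Fréchet derivative $0$ at $x$. Then $\partial^Ff(x)=c\,\partial^Fg(x)$ if $c>0$, and $\partial^Ff(x)=\{0\}$ if $c=0$.

**Remark 2.2.** Four standard examples show what can be expected.

(a) Let $f(s,t)=t/s$ on $(1,2)\times(-1,1)$. If $x^*$ is the gradient at $x=(s_0,t_0)$, then $f(y)-f(x)=(s_0/s)\langle x^*,y-x\rangle$ for $y=(s,t)$. Taking $s>s_0$ excludes $\varphi'(0)=1$. Hence $\partial^Qf$ and $\partial^Q(2f)$ are empty everywhere.

(b) Let a measurable set $E\subset R$ and its complement both meet every interval in positive measure. The primitives of $1+1_E$ and $2-1_E$ have the same Greenberg-Pierskalla subdifferential and the same Clarke subdifferential $[1,2]$ everywhere.

(c) The Lipschitz condition cannot be replaced by continuity. The Fréchet subdifferential of the Cantor function $f$ takes only the values $\emptyset$, $\{0\}$ and $[0,\infty)$, so $\partial^Ff=\partial^F(2f)$.

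(d) Quasiconvexity cannot be dropped. On $\ell_1$, the functions $-\|\cdot\|$ and $-2\|\cdot\|$ have no Fréchet subgradients.

## 3. Monotone families of concave functions

Near a point of increase, the level surfaces of a function in $\mathcal Q(U)$ are graphs of concave functions. We study such families first.

The construction uses successive perturbations, as in [1, 2]. It also uses Preiss's idea [12] of pushing a derivative towards an extreme value while a maximal inequality controls the intermediate scales. The reduction to one real variable follows [10, Proposition 2.3], with a convex function in place of the linear functional.

**Lemma 3.1.** *Let $\chi$ be non-decreasing on $J=[\alpha,\beta]$, where $\beta-\alpha=2r>0$ and $\chi(\beta)-\chi(\alpha)=2rA$. Let $N$ be the total variation of $t\mapsto\chi(t)-At$ on $J$. For $\tau\in(\alpha,\beta)$ put*
$$\rho(\tau)=\max\Big\{\frac{N}{\operatorname{dist}(\tau,\partial J)},\ \sup_{\mu\in J\setminus\{\tau\}}\Big|\frac{\chi(\mu)-\chi(\tau)}{\mu-\tau}-A\Big|\Big\}.$$

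(i) *There is a point $\tau$ of differentiability of $\chi$ with $\operatorname{dist}(\tau,\partial J)\ge r/2$ and $\rho(\tau)\le5N/r$.*

(ii) *If $N>0$, there is a point $\tau$ of differentiability of $\chi$ at which $G=A-\chi'(\tau)$ satisfies $G\ge N/(8r)$ and $\rho(\tau)\le40\sqrt{AG}$.*

**Proof.** We may assume $N>0$, and hence $A>0$. Each term of the maximum exceeds a given $x>0$ on a set of measure at most $2N/x$. For the second term this is the weak type maximal inequality. Thus $|\{\rho>x\}|\le4N/x$. This gives (i), since the middle half of $J$ has length $r$.

The positive and negative variations of $\chi(t)-At$ are equal, and the singular part of $\chi$ is non-decreasing. Hence $\int_J(A-\chi')^+=N/2$. If (ii) failed, we would have $\{A-\chi'>x\}\subset\{\rho>40\sqrt{Ax}\}$ for all $x\ge N/(8r)$. Then
$$\frac N2=\int_0^A|\{A-\chi'>x\}|\,dx\le2r\cdot\frac N{8r}+\int_0^A\frac{N\,dx}{10\sqrt{Ax}}=\frac N4+\frac N5,$$
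a contradiction. □

For the rest of this section, $Z$ is a Banach space, $B\subset Z$ is a closed ball of positive radius centred at $0$, and $I$ is an open interval. We fix $M>0$ and a bounded function $T:I\times B\to R$ such that
$$T(\cdot,z)\text{ is non-decreasing},\qquad T(\lambda,\cdot)\text{ is concave and }M\text{-Lipschitz}.\tag{3.1}$$

A convex function $P:Z\to R$ is *of type* $(u,\varepsilon)$, where $u\in Z^*$ and $\varepsilon>0$, if $P-u$ is $\varepsilon$-Lipschitz. Its *value function* and its *deficit* are
$$s(\lambda)=\sup_{z\in B}\,[T(\lambda,z)-P(z)],\qquad D(\lambda,z)=s(\lambda)-T(\lambda,z)+P(z)\ge0.$$
The function $s$ is bounded and non-decreasing.

The next lemma says that we can either bring $P$ closer to an affine function or change $s$ appreciably.

**Lemma 3.2.** *Let $P$ be of type $(u,\varepsilon)$, let $J=[\alpha,\beta]\subset I$, and let $0<\zeta\le\omega$. There is a convex Lipschitz function $\tilde P$ whose value function $\tilde s$ and deficit $\tilde D$ satisfy, with $\Gamma=\sup_J|\tilde s-s|$,*
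$$\tilde s(\alpha)\ge s(\alpha)-\zeta,\qquad\tilde s(\beta)\le s(\beta),\tag{3.2}$$
$$D\le19(\tilde D+\Gamma+\omega)\quad\text{on }J\times B,\tag{3.3}$$
*and for which one of the following holds:*

(a) *$\tilde P$ is of type $(u,2\varepsilon)$ and $\Gamma\ge\omega/8$;*

(b) *$\tilde P$ is of type $(\tilde u,\varepsilon/2)$ with $\|\tilde u-u\|\le\varepsilon$, and there is $z_0\in B$ such that*
$$\varepsilon\|z-z_0\|\le4\tilde D(\lambda,z)+8\omega\qquad\forall(\lambda,z)\in J\times B.\tag{3.4}$$

**Proof.** By the Hahn-Banach theorem, there is a continuous affine function $\ell$ with $\ell\le P$ on $Z$ and $T(\beta,\cdot)-s(\beta)\le\ell$ on $B$. Its linear part $\tilde u$ satisfies $\|\tilde u-u\|\le\varepsilon$, so $P-\ell$ is $2\varepsilon$-Lipschitz. Choose $z_0\in B$ with $D(\alpha,z_0)\le\zeta$.

Every $\tilde P$ used below satisfies $\tilde P\ge\ell$ and $\tilde P(z_0)\le P(z_0)$. These two inequalities imply (3.2).

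Let $s_1\le s_2$ be the value functions of
$$P_1=\ell+\tfrac\varepsilon2\|\cdot-z_0\|,\qquad P_2=\ell+\tfrac\varepsilon4\|\cdot-z_0\|,$$
and put $\gamma=\max\{\omega,\ \sup_J(s-s_1),\ \sup_J(s_2-s)\}$. Since $s_2(\alpha)\ge s(\alpha)-\zeta+(P-\ell)(z_0)$, we have $(P-\ell)(z_0)\le2\gamma$. Hence
$$(P-\ell)(z)\le2\gamma+2\varepsilon\|z-z_0\|\qquad\forall z\in Z.\tag{3.5}$$

*Case 1: $\gamma=\omega$.* Take $\tilde P=P_1$. On $J\times B$,
$$\tilde D=s_1-(T-P_2)+\tfrac\varepsilon4\|z-z_0\|\ge-2\omega+\tfrac\varepsilon4\|z-z_0\|,$$
which is (3.4). By (3.5) and (3.4),
$$D-\tilde D=(s-s_1)+(P-P_1)\le3\omega+2\varepsilon\|z-z_0\|\le8\tilde D+19\omega.$$
So (3.3) and (b) hold.

*Case 2: $\gamma=\sup_J(s-s_1)>\omega$.* Take $\tilde P=\max\{P_1,P-\gamma\}$. Then $\tilde s\le s_1$, so $\Gamma\ge\gamma$.

*Case 3: $\gamma=\sup_J(s_2-s)>\omega$.* Take $\tilde P=\max\{\ell,P-\gamma\}$. Choose $\lambda\in J$ and $y\in B$ with $T(\lambda,y)-P_2(y)\ge s(\lambda)+\gamma/2$, and put $H=\gamma/2+\frac\varepsilon4\|y-z_0\|$. By (3.5), $(P-\ell)(y)\le8H$. Therefore
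$$T(\lambda,y)-\ell(y)\ge s(\lambda)+H,\qquad T(\lambda,y)-P(y)\ge s(\lambda)-7H.$$
Given $\xi>0$, choose $x\in B$ with $D(\lambda,x)\le\xi$. The concave functions $T(\lambda,\cdot)-\ell$ and $T(\lambda,\cdot)-P$ are both at least $s(\lambda)-\xi$ at $x$. Hence, at the point $x+\frac\gamma{8H}(y-x)$ of $[x,y]$, both $T(\lambda,\cdot)-\ell$ and $T(\lambda,\cdot)-P+\gamma$ are at least $s(\lambda)-\xi+\gamma/8$. It follows that $\Gamma\ge\gamma/8$.

In Cases 2 and 3, $\tilde P$ is of type $(u,2\varepsilon)$ and $D-\tilde D\le\Gamma+\gamma\le9\Gamma$. So (3.3) and (a) hold. □

**Theorem 3.3.** *Assume (3.1), and let $T(\cdot,0)$ have a finite derivative $a_0$ at $\lambda_0\in I$. For every $\kappa>0$ there are $\lambda\in I$, $z\in\operatorname{int}B$, $u\in Z^*$ and $a\le a_0+\kappa$ such that $|\lambda-\lambda_0|<\kappa$, $\|z\|<\kappa$, and*

(i) *as $(\mu,y)\to(\lambda,z)$,*
$$T(\mu,y)\le T(\lambda,z)+a(\mu-\lambda)+\langle u,y-z\rangle+o(|\mu-\lambda|+\|y-z\|);$$

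(ii) *for some sequence $d_n\downarrow0$ and both signs,*
$$T(\lambda\pm d_n,z)\ge T(\lambda,z)\pm ad_n-\kappa d_n.$$

**Proof.** We may assume that $\kappa$ is less than the radius of $B$. Put $\eta=\kappa/(220M)$.

*Step 1: construction.* We define functions $P_k$ of type $(u_k,\varepsilon_k)$, with value functions $s_k$ and deficits $D_k$, and points $\tau_k$ at which $s_k$ has a finite derivative $a_k\ge0$. Start with $P_0=2M\|\cdot\|$, $u_0=0$, $\varepsilon_0=2M$ and $\tau_0=\lambda_0$. Then
$$s_0=T(\cdot,0),\qquad D_0(\mu,y)\ge M\|y\|.\tag{3.6}$$

Given stage $k$, put
$$\theta_k=\eta\varepsilon_k,\qquad\delta_k=10^{-6}\theta_k,\qquad A_k=a_k+2\delta_k.$$
Choose $r_k>0$ so small that $[\tau_k-2r_k,\tau_k+2r_k]\subset I$ and
$$|s_k(\mu)-s_k(\tau_k)-a_k(\mu-\tau_k)|\le\delta_kr_k\quad\text{for }|\mu-\tau_k|\le2r_k.\tag{3.7}$$
Further smallness conditions are imposed at the end of this step.

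Apply Lemma 3.2 on $J_k=[\tau_k-r_k,\tau_k+r_k]$ with $\omega=\theta_kr_k$ and $\zeta=\delta_kr_k$, and call the resulting function $P_{k+1}$. Let $u_{k+1}=u_k$ under alternative (a), and $u_{k+1}=\tilde u$ under (b).

Put $\Lambda_k(\mu)=s_k(\tau_k)+A_k(\mu-\tau_k)$. By (3.2) and (3.7), the function $\chi_k$ which equals $s_{k+1}$ inside $J_k$ and $\Lambda_k$ at its endpoints is non-decreasing. Let $N_k\le4A_kr_k$ be the variation of $\chi_k-\Lambda_k$. Then
$$\sup_{J_k}|s_{k+1}-\Lambda_k|\le N_k,\qquad\sup_{J_k}|s_{k+1}-s_k|\le N_k+3\delta_kr_k.\tag{3.8}$$
In particular, (a) implies $N_k\ge\theta_kr_k/10\ge32\delta_kr_k$.

We select $\tau_{k+1}$ by applying Lemma 3.1 to $\chi_k$, and define $\varepsilon_{k+1}$, as follows.

| Step | Condition | Choice of $\tau_{k+1}$ | $\varepsilon_{k+1}$ |
|---|---|---|---|
| doubling | (a) | Lemma 3.1(ii) | $2\varepsilon_k$ |
| neutral | (b) and $N_k\ge32\delta_kr_k$ | Lemma 3.1(ii) | $\varepsilon_k$ |
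| halving | (b) and $N_k<32\delta_kr_k$ | Lemma 3.1(i) | $\varepsilon_k/2$ |

In each case $P_{k+1}$ is of type $(u_{k+1},\varepsilon_{k+1})$. Put
$$\rho_k=\rho(\tau_{k+1}),\qquad w_k=\operatorname{dist}(\tau_{k+1},\partial J_k),\qquad q_k=N_k+2\theta_kr_k.$$
By (3.3) and (3.8),
$$D_k\le19(D_{k+1}+q_k)\quad\text{on }J_k\times B.\tag{3.9}$$

Since $q_k\le(4A_k+2\theta_k)r_k$, we can also require, when choosing the radii, that $r_0<\kappa$, that $38q_0<M\kappa$, and that
$$r_k<w_{k-1}/2,\qquad38q_k\le\theta_{k-1}r_{k-1}/4\qquad(k\ge1).\tag{3.10}$$

*Step 2: convergence of the slopes.* In a doubling or neutral step, $G_k=A_k-a_{k+1}\ge N_k/(8r_k)\ge4\delta_k$. Hence
$$a_k-a_{k+1}\ge G_k/2\ge N_k/(16r_k).\tag{3.11}$$
This is at least $\theta_k/160$ in a doubling step and at least $2\delta_k$ in a neutral one. In a halving step $\rho_k\le160\delta_k$, so $a_{k+1}\le a_k+162\delta_k$.

Put $\Phi_k=a_k+\theta_k/320\ge0$. In the three cases, $\Phi_{k+1}-\Phi_k$ is at most $-\theta_k/320$, $-2\delta_k$ and $162\delta_k-\theta_k/640$, respectively. Thus we always have
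$$\Phi_{k+1}\le\Phi_k-\delta_k.$$
Consequently $\sum\varepsilon_k<\infty$, and halving steps occur infinitely often. Since $\|u_{k+1}-u_k\|\le\varepsilon_k$, the $u_k$ converge in norm to some $u$. Also, $a_k$ and $A_k$ converge to some $a\le\Phi_0\le a_0+\kappa$.

We claim that
$$\rho_k\to0,\qquad q_k/w_k\to0.\tag{3.12}$$
In doubling and neutral steps, (3.11) gives $\rho_k\le40\sqrt{2A_k(a_k-a_{k+1})}$, and $q_k\le10^5N_k\le10^5\rho_kw_k$. In halving steps, $\rho_k\le160\delta_k$ and $q_k\le3\theta_kr_k\le6\theta_kw_k$. This proves (3.12).

*Step 3: the limit point.* By (3.10), the intervals $J_k$ decrease to a point $\lambda$, with $|\lambda-\lambda_0|<\kappa$ and
$$\operatorname{dist}(\lambda,\partial J_k)\ge w_k/2.\tag{3.13}$$
The sets $C_k=\{y\in B:D_k(\lambda,y)\le38q_k\}$ are nonempty and closed. They decrease by (3.9), because $38q_{k+1}\le q_k$. If $k$ is a halving step, (3.4) and (3.10) place $C_{k+1}$ in a ball of radius $9\eta r_k$. Since $Z$ is complete, the $C_k$ have a common point $z$. By (3.6), $\|z\|<\kappa$.

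*Step 4: proof of* (i). Since $z\in C_k$, for all $(\mu,y)\in I\times B$ and all $k$ we have
$$T(\mu,y)-T(\lambda,z)\le s_k(\mu)-s_k(\lambda)+\langle u_k,y-z\rangle+\varepsilon_k\|y-z\|+38q_k.\tag{3.14}$$
For $\mu=\lambda$, letting $k\to\infty$ gives (i) with no error term. As $z$ is interior to $B$, this also shows that $\|u\|\le M$.

For $\mu\ne\lambda$ near $\lambda$, let $k\ge1$ be the first index with $\mu\notin\operatorname{int}J_k$. Then $k\to\infty$ as $\mu\to\lambda$, and $q_k=o(|\mu-\lambda|)$ by (3.12) and (3.13). If $|\mu-\tau_k|\le2r_k$, then (3.7) gives
$$|s_k(\mu)-s_k(\lambda)-a_k(\mu-\lambda)|\le2\delta_kr_k\le q_k.$$
Otherwise $|\mu-\tau_k|+|\lambda-\tau_k|\le3|\mu-\lambda|$. Both $\mu$ and $\lambda$ lie inside $J_{k-1}$, so the definition of $\rho_{k-1}$ gives
$$|s_k(\mu)-s_k(\lambda)-A_{k-1}(\mu-\lambda)|\le3\rho_{k-1}|\mu-\lambda|.$$
In both cases (3.14) yields (i).

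*Step 5: proof of* (ii). Let $k$ be a halving step so late that $P_{k+1}$ is $2M$-Lipschitz. By (3.13), the points $\mu=\lambda\pm r_k/4$ lie in $J_k$. For either of them, choose $y\in B$ with $D_{k+1}(\mu,y)\le\theta_kr_k/4$. By (3.4), $\|y-z\|\le18\eta r_k$. Since $T(\mu,\cdot)-P_{k+1}$ is $3M$-Lipschitz,
$$T(\mu,z)-P_{k+1}(z)\ge s_{k+1}(\mu)-\theta_kr_k/4-54M\eta r_k.$$
Subtract $T(\lambda,z)-P_{k+1}(z)\le s_{k+1}(\lambda)$ and use (3.8), in which $N_k=o(r_k)$. We get
$$T(\mu,z)-T(\lambda,z)\ge a(\mu-\lambda)-(216M\eta+o(1))|\mu-\lambda|.$$
As $216M\eta<\kappa$, this proves (ii). □

## 4. Quasiconvexity, mean values and integration

For $e\in X$ and $b,\varepsilon>0$, put
$$\Sigma(e,b,\varepsilon)=\{x^*\in X^*:b\le\langle x^*,e\rangle\le(1+\varepsilon)b\}.$$

**Proposition 4.1.** *Let $f\in\mathcal Q(U)$, $x_0\in U$ and $e\in X$. Suppose that $t\mapsto f(x_0+te)$ has derivative $b_0>0$ at $0$. For every $\varepsilon\in(0,1)$ there are $x\in U$ with $\|x-x_0\|<\varepsilon$, and $b>(1-\varepsilon)b_0$, such that*
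$$\emptyset\ne\partial^Ff(x)\subset\Sigma(e,b,\varepsilon).$$

**Proof.** Let $Z$ be a closed hyperplane complementary to $Re$. Write $(z,t)$ for $x_0+z+te$, and use the equivalent norm $\|z\|+|t|$. Put $\lambda_0=f(x_0)$. Choose $H>0$, and then $r>0$, so small that $f$ is defined and $L$-Lipschitz on $\{\|z\|\le2r,\ |t|\le H\}$ for some $L$, and
$$\lambda_1:=\sup_{\|z\|\le2r}f(z,-H)<\lambda_0<\inf_{\|z\|\le2r}f(z,H)=:\lambda_2.$$
For $\lambda\in I=(\lambda_1,\lambda_2)$ and $\|z\|\le2r$, let
$$T(\lambda,z)=\max\{t\in[-H,H]:f(z,t)\le\lambda\}.$$
By quasiconvexity and continuity, for $|t|\le H$,
$$f(z,t)\le\lambda\iff t\le T(\lambda,z),\qquad f(z,T(\lambda,z))=\lambda.\tag{4.1}$$

The function $T(\lambda,\cdot)$ is concave and bounded in absolute value by $H$. Hence (3.1) holds on the ball of radius $r$, with $M=2H/r$. By (4.1), $T(\mu,z)-T(\lambda,z)\ge(\mu-\lambda)/L$ for $\mu>\lambda$. Since $b_0>0$, we have $T(\lambda,0)\to T(\lambda_0,0)=0$ as $\lambda\to\lambda_0$. Thus $T(\cdot,0)$ has derivative $a_0=1/b_0$ at $\lambda_0$.

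Apply Theorem 3.3 with $\kappa<1/L$, and put $x=(z,T(\lambda,z))$. This point tends to $x_0$ as $\kappa\to0$. Assertion (i) forces $a\ge1/L$. For $(y,t)$ near $x$, put $\mu=f(y,t)$. Then $|\mu-\lambda|\le L\|(y,t)-x\|$, so
$$t\le T(\mu,y)\le T(\lambda,z)+a\,[f(y,t)-f(x)]+\langle u,y-z\rangle+o(\|(y,t)-x\|).$$
This means that
$$(-u/a,\,1/a)\in\partial^Ff(x).\tag{4.2}$$

Now let $x^*\in\partial^Ff(x)$ be arbitrary, and put $t_n^\pm=T(\lambda\pm d_n,z)-T(\lambda,z)$. By (i) and (ii),
$$(a-\kappa)d_n\le t_n^+\le(a+o(1))d_n,\qquad-(a+\kappa)d_n\le t_n^-<0.$$
Moreover,
$$\pm d_n=f(x+t_n^\pm e)-f(x)\ge t_n^\pm\langle x^*,e\rangle-o(d_n).$$
It follows that $1/(a+\kappa)\le\langle x^*,e\rangle\le1/(a-\kappa)$. Since $1/L\le a\le a_0+\kappa$, the number $b=1/(a+\kappa)$ has the required properties for small $\kappa$. □

The resulting mean value inequality holds for every subgradient at the selected point.

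**Theorem 4.2.** *Let $f\in\mathcal Q(U)$, let $x,y\in U$ satisfy $f(x)<f(y)$, and let $\varepsilon\in(0,1)$. There are $z\in U$ within distance $\varepsilon$ of $[x,y]$, and $b>(1-\varepsilon)(f(y)-f(x))$, such that*
$$\emptyset\ne\partial^Ff(z)\subset\Sigma(y-x,b,\varepsilon).\tag{4.3}$$

**Proof.** The function $t\mapsto f(x+t(y-x))$ is Lipschitz on $[0,1]$, so at some point its derivative is at least $f(y)-f(x)$. Apply Proposition 4.1 there. □

For integration we also need to control the value $f(z)$.

**Theorem 4.3.** *Let $f,x,y,\varepsilon$ be as in Theorem 4.2, and let $E\subset(f(x),f(y))$ be a measurable set of positive measure. There are $z\in U$ within distance $\varepsilon$ of $[x,y]$, and $b>0$, such that $f(z)\in E$ and (4.3) holds.*

**Proof.** After removing a null set, we may assume that $E$ is an $F_\sigma$ set with density one at each of its points. Zahorski's lemma ([16]; see [3, Chapter 2]) states that for such a set there is an approximately continuous function $R\to[0,1]$ which is positive exactly on $E$. Being bounded, this function is everywhere the derivative of its primitive $\psi$.

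We have $\psi\circ f\in\mathcal Q(U)$ and $\psi(f(x))<\psi(f(y))$. By Theorem 4.2, there is $z$ within distance $\varepsilon$ of $[x,y]$ at which (4.3) holds for $\psi\circ f$. Put $c=\psi'(f(z))$. As $f$ is locally Lipschitz, $\psi\circ f-cf$ has Fréchet derivative $0$ at $z$. Since $0\notin\partial^F(\psi\circ f)(z)$, property (4) gives $c>0$. Thus $f(z)\in E$ and $\partial^Ff(z)=c^{-1}\partial^F(\psi\circ f)(z)$. □

We come to the main result.

**Theorem 4.4.** *Let $X$ be any Banach space and let $f,g\in\mathcal Q(U)$. The following statements are equivalent:*

(i) *$f-g$ is constant;*

(ii) *$\partial^Ff(x)\cap\partial^Fg(x)\ne\emptyset$ whenever $\partial^Ff(x)\ne\emptyset$;*

(iii) *$\partial^Sf(x)=\partial^Sg(x)$ for all $x\in U$.*

*In particular, the inclusion $\partial^Ff\subset\partial^Fg$ on $U$ implies* (i).

**Proof.** Clearly (i) implies (ii) and (iii). Each of (ii) and (iii), the latter by property (3), implies:

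(H) If $\partial^Ff(x)\ne\emptyset$, and one of the sets $\partial^Ff(x)$, $\partial^Fg(x)$ is nonempty and omits $0$, then the two sets meet.

We deduce (i) from (H). Together with Proposition 4.1 and property (2), it gives:

(H′) If $t\mapsto f(p+tw)$ has derivative $b_0>0$ at $0$, there are $p_n\to p$ and a bounded sequence $x_n^*\in\partial^Fg(p_n)$ with $\langle x_n^*,w\rangle\ge b_0/2$.

*Step 1: the functions order nearby points in the same way.* Let $g(x_0)>\inf_Ug$. We find an open convex neighbourhood $V$ of $x_0$, on which $f$ and $g$ are bounded, such that
$$p,q\in V,\quad g(p)<g(q)\ \Longrightarrow\ f(p)\le f(q).\tag{4.4}$$

Choose $e$ with $x_0-e\in U$ and $g(x_0-e)<g(x_0)$, and use coordinates $(z,t)$ as in Proposition 4.1. Take $r,H>0$ such that
$$Q=\{\|z\|\le2r,\ -1\le t\le H\}\subset U,\qquad\lambda_1:=\sup_{\|z\|\le2r}g(z,-1)<g(x_0).$$
Let $W=\operatorname{int}Q\cap\{g>\lambda_1\}$. By quasiconvexity, $g$ does not decrease when one moves upwards from a point of $W$. Property (3), applied to the points $(z,-1)$, shows that the Fréchet subgradients of $g$ on $W$ are nonnegative on $e$. By (H′) with $w=-e$, the function $f$ is non-decreasing in $t$ on every vertical segment contained in $W$.

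Put $M=(1+H)/r$. Choose $V\subset W\cap\{\|z\|<r\}$ so small that
$$t_q+M\|z_p-z_q\|<H\qquad\text{for all }p=(z_p,t_p),\ q=(z_q,t_q)\text{ in }V.$$
Suppose that $g(p)<g(q)=:\mu$. The function
$$S(z)=\sup\{t\in[-1,H]:g(z,t)<\mu\}$$
is concave for $\|z\|\le2r$, and hence $M$-Lipschitz for $\|z\|\le r$. We have $S(z_p)\ge t_p$ and $S(z_q)\le t_q$, and so $-1<S<H$ on $[z_p,z_q]$. Therefore the Lipschitz curve
$$c(s)=(z_s,S(z_s)),\qquad z_s=(1-s)z_p+sz_q,\quad0\le s\le1,$$
lies in $W\cap\{g=\mu\}$ and in the closure of $\{g<\mu\}$.

We claim that $f\circ c$ is constant. Otherwise there is $s\in(0,1)$ at which $c$ and $f\circ c$ are differentiable and $(f\circ c)'(s)\ne0$. Then (H′) applies at $c(s)$, with $w=c'(s)$ or $w=-c'(s)$. Let $x^*$ be a weak* cluster point of the resulting sequence, so that $\langle x^*,w\rangle>0$.

If $g(y)<\mu$, then $g(y)<g(p_n)$ for large $n$, and property (3) gives $\langle x^*,y-c(s)\rangle\le0$ in the limit. Hence $\langle x^*,c(\cdot)\rangle$ attains its maximum at $s$. This forces $\langle x^*,w\rangle=0$, a contradiction.

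The vertical segments $[p,c(0)]$ and $[c(1),q]$ lie in $W$. Thus $f(p)\le f(c(0))=f(c(1))\le f(q)$, which proves (4.4).

*Step 2: $f-g$ is constant on $V$.* On the interval $g(V)$, define the non-decreasing function
$$\psi(\lambda)=\sup\{f(p):p\in V,\ g(p)\le\lambda\}.$$
By (4.4),
$$\psi(\lambda)\le f(q)\le\psi(g(q))\qquad\text{if }q\in V,\ \lambda\in g(V),\ \lambda<g(q).\tag{4.5}$$
Suppose that $z\in V$ and that $g(z)$ is an interior point of $g(V)$ at which $\psi$ is differentiable. Then (4.5) shows that $f-\psi'(g(z))g$ has Fréchet derivative $0$ at $z$.

We claim that $\psi'=1$ almost everywhere. If not, there are $\varepsilon\in(0,1)$, points $x,y\in V$, and a set $E\subset(g(x),g(y))$ of positive measure on which $\psi'$ exists and lies outside $[(1+\varepsilon)^{-1},1+\varepsilon]$. Theorem 4.3, applied to $g$ on $V$, gives $z\in V$ and $b>0$ with
$$g(z)\in E,\qquad\emptyset\ne\partial^Fg(z)\subset\Sigma(y-x,b,\varepsilon).$$
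By property (4), $\partial^Ff(z)=\psi'(g(z))\,\partial^Fg(z)$. This set is nonempty and disjoint from $\Sigma(y-x,b,\varepsilon)$, contrary to (H).

As $\psi$ is non-decreasing, it follows that $\psi(\lambda')-\psi(\lambda)\ge\lambda'-\lambda$ for $\lambda<\lambda'$. By (4.5), for $p,q\in V$,
$$g(p)<g(q)\ \Longrightarrow\ f(q)-f(p)\ge g(q)-g(p).\tag{4.6}$$

By contraposition, (4.4) also holds with $f$ and $g$ exchanged. In this step, (H) was used only at a point where both subdifferentials are nonempty, and there it is symmetric. So (4.6) holds with $f$ and $g$ exchanged as well. The two versions show that $f-g$ is constant on $V$.

*Step 3: the minimizers of $g$.* The set $A=\{g=\inf_Ug\}$ is convex, closed in $U$, and possibly empty. Suppose that $f$ is not constant on $A$. Then there are $x,y\in A$ and $p\in(x,y)$ such that (H′) applies at $p$ with $w=y-p$. Since $g(y)\le g(p_n)$, property (3) gives $\langle x_n^*,y-p_n\rangle\le0$. This contradicts $\langle x_n^*,w\rangle\ge b_0/2$ for large $n$.

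Thus $f-g$ is constant on $A$ and locally constant outside $A$. Every segment in $U$ meets $A$ in a closed subsegment, possibly empty. By continuity, $f-g$ is constant on the segment, and hence on $U$. □

The operator $\partial^S$ also provides a converse to the quasiconvexity criterion of [10]. By Remark 2.2(a), this converse is false for $\partial^Q$.

**Corollary 4.5.** *Let $f:U\to R$ be locally Lipschitz. Then $\partial^Sf$ is nonempty on a dense subset of $U$ if and only if $f$ is quasiconvex and every open set on which $f$ is constant consists of global minimizers.*

**Proof.** By [10, Proposition 3.5(i)], a continuous function on $U$ whose Greenberg-Pierskalla subdifferential is nonempty on a dense set is quasiconvex. On an open set where $f$ is constant, the only Fréchet subgradient is $0$, and $0\in\partial^{GP}f(x)$ exactly when $x$ is a global minimizer. This proves necessity.

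For sufficiency, take an open ball in $U$. If $f$ is constant on it, then $0\in\partial^Sf$ there. Otherwise apply Theorem 4.2 on the ball and use property (3). □

Finally, let $f^\circ$ and $\partial^Cf$ denote Clarke's directional derivative and subdifferential [4].

**Corollary 4.6.** *Let $f\in\mathcal Q(U)$ and $x\in U$, and put*
$$K=\bigcap_{\delta>0}\overline{\operatorname{co}}^{\,w^*}\bigcup_{\|y-x\|<\delta}\partial^Ff(y).$$
*Then $\partial^Cf(x)=K$ if $0\notin\partial^Cf(x)$, and $\partial^Cf(x)=\operatorname{co}(K\cup\{0\})$ otherwise.*

**Proof.** Every ball in $U$ contains a point with a Fréchet subgradient, either by Theorem 4.2 or because $f$ is constant there. By weak* compactness, $K$ is nonempty and has the support function
$$\sigma(v)=\lim_{\delta\downarrow0}\ \sup\{\langle y^*,v\rangle:\|y-x\|<\delta,\ y^*\in\partial^Ff(y)\}\le f^\circ(x;v).$$
The number $f^\circ(x;v)$ is the upper limit, as $y\to x$, of the derivatives of $t\mapsto f(y+tv)$ at $0$, taken where they exist. If it is positive, Proposition 4.1 gives $\sigma(v)=f^\circ(x;v)$.

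Suppose that it is negative. Then, near $x$, the function $f$ increases along $e=-v$ at a rate at least some $m>0$. Choose $x_0$ near $x$ at which the derivative $b_0$ along $e$ exists and is close to $-f^\circ(x;v)$. Construct $T$ as in Proposition 4.1, inside this neighbourhood. It is $(1/m)$-Lipschitz in $\lambda$, so Theorem 3.3 applies to $T(-\lambda,z)+\lambda/m$.

This gives assertion (i) of that theorem for $T$, now with $a\ge1/b_0-\kappa$. By (4.2), there is a Fréchet subgradient near $x_0$ whose value on $e$ is at most $(1/b_0-\kappa)^{-1}$. Hence $\sigma(v)=f^\circ(x;v)$ in this case too.

If $0\in\partial^Cf(x)$, then $f^\circ(x;\cdot)\ge0$, and so $f^\circ(x;\cdot)=\max\{\sigma,0\}$. Otherwise $f^\circ(x;v_0)<0$ for some $v_0$. Every $v$ with $f^\circ(x;v)=0$ is then a limit of directions $v+tv_0$, $t\downarrow0$, at which $f^\circ(x;\cdot)$ is negative. By continuity, $\sigma=f^\circ(x;\cdot)$. □

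**Remark 4.7.** The proof of Theorem 4.4 uses the quasiconvexity of both functions, and we do not know whether $g$ may be an arbitrary locally Lipschitz function. Theorem 4.2 is proved only for $f(x)<f(y)$.

## References

[1] J. M. Borwein, D. Preiss: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Transactions of the American Mathematical Society 303 (1987) 517–527.

[2] A. Brøndsted, R. T. Rockafellar: On the subdifferentiability of convex functions, Proceedings of the American Mathematical Society 16 (1965) 605–611.

[3] A. M. Bruckner: Differentiation of Real Functions, Lecture Notes in Mathematics 659, Springer, Berlin, 1978.

[4] F. H. Clarke: Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[5] A. Daniilidis, N. Hadjisavvas, J. E. Martínez-Legaz: An appropriate subdifferential for quasiconvex functions, SIAM Journal on Optimization 12 (2001) 407–420.

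[6] L. De Pascale, P. Pegon: The quasi-convex Rockafellar theorem, arXiv:2610.20542 (2026).

[7] M. Fabian: Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, Acta Universitatis Carolinae, Mathematica et Physica 30 (1989) 51–56.

[8] H. J. Greenberg, W. P. Pierskalla: Quasi-conjugate functions and surrogate duality, Cahiers du Centre d'Études de Recherche Opérationnelle 15 (1973) 437–448.

[9] J. Lindenstrauss, D. Preiss, J. Tišer: Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces, Annals of Mathematics Studies 179, Princeton University Press, 2012.

[10] J. E. Martínez-Legaz, P. H. Sach: A new subdifferential in quasiconvex analysis, Journal of Convex Analysis 6 (1999) 1–11.

[11] A. Mas-Colell: The recoverability of consumers' preferences from market demand behavior, Econometrica 45 (1977) 1409–1430.

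[12] D. Preiss: Differentiability of Lipschitz functions on Banach spaces, Journal of Functional Analysis 91 (1990) 312–345.

[13] P. J. Rabier: Differentiability of quasiconvex functions on separable Banach spaces, Israel Journal of Mathematics 207 (2015) 11–51.

[14] R. T. Rockafellar: On the maximal monotonicity of subdifferential mappings, Pacific Journal of Mathematics 33 (1970) 209–216.

[15] L. Thibault, D. Zagrodny: Integration of subdifferentials of lower semicontinuous functions on Banach spaces, Journal of Mathematical Analysis and Applications 189 (1995) 33–58.

[16] Z. Zahorski: Sur la première dérivée, Transactions of the American Mathematical Society 69 (1950) 1–54.
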